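# Periodic Coordinates Bring Interval Observers Within a Quasi-Polynomial Factor of the Small-Gain Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interval observer of Tahir and Açıkmeşe for discrete-time systems with bounded Jacobians uses one constant change of coordinates. This paper bounds how much more nonlinearity it can tolerate when its $n$ coordinates vary in time, while its gains stay constant and its positivity inequalities are kept. No sequence of coordinates passes an explicit small-gain limit. Constant coordinates can miss this limit by an arbitrarily large factor, already for $n=3$. Periodic coordinates come within a factor $n^{O(\log n)}$ of it for every detectable system, however lightly damped or ill-conditioned. On some systems, every sequence of coordinates loses a factor of order $\sqrt n$. For uniformly contracting time-varying linear parts, the logarithm of the smallest worst-case enclosure radius is determined, up to logarithmic factors, for previews of order $\log n$.

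## I. Introduction

An interval observer (IO) propagates upper and lower bounds on $n$ linear coordinates of the state, so its estimate is a parallelotope. At each step, the image of this parallelotope must be enclosed in a new one. The resulting overestimation, called the wrapping effect, widens the estimate. In a nonlinear system it is also fed back through the nonlinearity and can destroy stability.

Tahir and Açıkmeşe [1] synthesize IOs with injection feedback for systems with bounded Jacobians. They compare designs by the largest tolerated scale $\alpha$ of the Jacobian bound. Their coordinate transformation is constant and is chosen before the remaining matrices, possibly by trial and error.

Other choices of coordinates are available. Time-varying transformations built from the Jordan form are given in [2], [3], and transformations to a prescribed target system in [4]. Constant non-square transformations exist for all detectable linear systems [5], but their number of rows depends on the eigenvalues. Gains are optimized in given coordinates in [6]. The tightest linear interval estimator is identified in [7], and in general it appears to be infinite-dimensional. In validated integration, wrapping is reduced by Lohner's QR coordinates [8], analyzed in [9], and by Kühn's sums of several parallelotopes [10]. For a single parallelotope, no bound on the loss that is subexponential in $n$ and uniform over all stable systems appears to have been published.

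This paper proves such a bound and uses it to determine how far [1] can be improved by the choice of coordinates. Throughout, the gains are constant and the positivity inequalities of [1] are retained. The results are as follows:

1. No sequence of coordinates tolerates more than a small-gain limit $\alpha_*$ (Theorem 1).
2. Every symmetric convex robustly invariant body of a stable linear time-invariant system is tracked, within a factor $n^{O(\log n)}$, by a periodic tube of parallelotopes (Theorem 2). Consequently, periodic coordinates tolerate $\alpha_*/n^{O(\log n)}$ (Corollary 1). This is the main result.
3. Constant coordinates admit no guarantee that depends only on $n$. For time-varying coordinates, the factor cannot be reduced below order $\sqrt n$ (Propositions 1 and 2).
4. Suppose the linear part varies in time with norm at most a fixed $r<1$, and is known $\theta\ln n/(2\ln(1/r))$ steps ahead, where $0<\theta<1$. Then the best worst-case overestimation by parallelotopes is $\exp(n^{1-\theta+o(1)})$ (Theorem 3).

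The gap between $\sqrt n$ and $n^{O(\log n)}$ is not closed. The periods can be long, and no claim of computational efficiency is made.

§II describes the systems and proves two lemmas. §III introduces the IOs and their limit. §IV constructs the periodic coordinates, §V treats time-varying linear parts, and §VI gives the examples.

### A. Notation

Inequalities and absolute values of matrices are entrywise. Write $M^\oplus=\max(M,0)$ and $M^\ominus=M^\oplus-M$. The spectral radius is $\rho(M)$, the vector of ones is $\mathbf 1$, and the Euclidean unit ball is $B$. Norms are Euclidean or spectral unless stated otherwise, and $n\ge2$.

A *body* is a compact convex set, symmetric about the origin, with nonempty interior. Its support function is $h_X(f)=\max_{x\in X}f(x)$. Bodies $X,Y$ are *within a factor* $\kappa$ if $\kappa^{-1}Y\subseteq X\subseteq\kappa Y$.

A *parallelotope* is a set $P=\{x:\|Sx\|_\infty\le1\}$ with $S$ invertible. Its *facet functionals* are the rows of $S$ and their negatives. For $\gamma<1$, write $P\prec_\gamma P'$ if every facet functional $f$ of $P'$ either is a facet functional of $P$ or satisfies $h_P(f)\le\gamma$. This relation implies $P\subseteq P'$. It is preserved by invertible linear maps and by Cartesian products.

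## II. Preliminaries

### A. System Description

Consider
$$x[k+1]=Ax[k]+p(x[k])+w[k],\qquad y[k]=Cx[k],\tag{1}$$
where $x\in\mathbb R^n$ and $(A,C)$ is detectable.

**Assumption 1.** The map $p$ is differentiable and $|\partial p/\partial x|\le\alpha D$ everywhere, for a known matrix $D\ge0$ and a scalar $\alpha\ge0$.

**Assumption 2.** There are known vectors with $\underline w\le w[k]\le\overline w$ for all $k$. Put $\omega=\overline w-\underline w$.

Assumption 1 is the scaling used in [1, Table I]. Any interval bound on the Jacobian takes this form once its midpoint is moved into $A$.

### B. Two Useful Lemmas

The first lemma approximates nested ellipsoids by nested parallelotopes. Enclosing them one after another could cost a factor $\sqrt n$ per step. Here a polynomial factor is paid only once per halving of the time interval, because directions that grow little are frozen.

**Lemma 1.** Let $E_1\subseteq\dots\subseteq E_T$ be centered ellipsoids in a space of dimension at most $n$, and let $T\le2^\ell$. There are parallelotopes $P_1\prec_{1/4}\dots\prec_{1/4}P_T$ such that
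$$E_1\subseteq P_1,\qquad P_T\subseteq\sqrt n\,E_T,$$
and each $P_t$ is within a factor $(32n)^{2\ell+1}$ of $E_t$.

*Proof.* By repeating $E_T$, assume $T=2^\ell$. The proof is by induction on $\ell$. For $\ell=0$, circumscribe a box along the axes of $E_1$.

Let $\ell\ge1$ and $q=16n$. Write $h_{E_t}(f)^2=fG_tf^\top$, and choose coordinates in which $G_1=I$ and $G_T$ is diagonal. Call coordinate $i$ *fast* if $(G_T)_{ii}>2q^2$, and *slow* otherwise. Let $\bar G_t$ be the fast principal submatrix of $G_t$, with ellipsoid $\bar E_t$. If there are no fast coordinates, omit the fast factor below.

On the fast coordinates, define ellipsoids $E'_t$ by
$$G'_t=\begin{cases}I+\bar G_t/(2q^2),&t\le T/2,\\ q\,\big(I+\bar G_t/(2q^2)\big),&t>T/2.\end{cases}$$
These ellipsoids are nested. Since $\bar G_t\succeq I$ and $\bar G_T\succeq2q^2I$,
$$G'_1\succeq\bar G_1,\quad G'_{T/2+1}\succeq qG'_{T/2},\quad qG'_T\preceq\bar G_T,\quad \frac{\bar G_t}{2q^2}\preceq G'_t\preceq2q\bar G_t.\tag{2}$$
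Apply the induction hypothesis to each half separately, obtaining $P'_t$. The halves join correctly because
$$P'_{T/2}\subseteq\sqrt n\,E'_{T/2}\subseteq\tfrac14E'_{T/2+1}\subseteq\tfrac14P'_{T/2+1}.$$

Let $P_t$ be the product of $P'_t$ and the unit cube in the slow coordinates. Then $P_t\prec_{1/4}P_{t+1}$. By (2), $\bar E_1\subseteq P'_1$ and $P'_T\subseteq\bar E_T$. Since $G_1=I$ and $G_T\succeq I$ is diagonal, this gives $E_1\subseteq P_1$ and $P_T\subseteq\sqrt nE_T$.

It remains to compare $P_t$ with $E_t$. Split a functional into its fast and slow parts $(f,g)$. From $I\preceq G_t\preceq G_T$,
$$\|g\|\le h_{E_t}(f,g),\qquad h_{E_t}(0,g)\le\sqrt2\,q\|g\|.$$
By the triangle inequality, $h_{E_t}(f,g)$ and $h_{\bar E_t}(f)+\|g\|_1$ are therefore within a factor $2q$. By (2), $E'_t$ and $\bar E_t$ are within a factor $2q$. Finally, $h_{P_t}(f,g)=h_{P'_t}(f)+\|g\|_1$. The induction step thus costs at most $(2q)^2=(32n)^2$. ∎

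The second lemma will remove the dependence on the length of the time interval. Put $R=4n^4$. Assign an eigenvalue $\lambda$ with $0<|\lambda|<1$ to *band* $0$ if $\ln(1/|\lambda|)>R^{-1}$, and to band $j\ge1$ if
$$R^{-j-1}<\ln(1/|\lambda|)\le R^{-j}.$$
Let $V_j$, $V_{\le j}$ and $V_{\ge j}$ be the corresponding real spectral subspaces. Sorting eigenvalues by their distance to the unit circle is familiar from the Kreiss matrix theorem [11]. Part (a) below uses a crude form of Schäffer's inequality [12].

**Lemma 2.** Let $F$ be an invertible Schur map on a normed space of dimension at most $n$, with induced norm $\|F\|\le1$. In that norm, for integers $j,k\ge0$:

(a) $\|F^{-k}\|\le3n$ on $V_{\ge j}$ if $k\le R^j/n$.

(b) $\|F^k\|\le1/(8n)$ on $V_{\le j}$ if $k\ge R^{j+2}/n$.

*Proof.* (a) If $j=0$, then $k=0$. Otherwise, choose a basis of $V_{\ge j}$ in the unit ball with the largest possible absolute determinant. Let $M$ be the restriction of $F^k$ to this subspace, and let $\|y\|\le1$. By Cramer's rule and maximality, each coordinate of $M^{-1}y$ is at most $1/|\det M|$ in absolute value. Hence $\|M^{-1}\|\le n\exp(nkR^{-j})\le3n$.

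(b) On $V_{\le j}$, the eigenvalues of $M=F^{2nR^{j+1}}$ have modulus at most $e^{-2n}\le1/(4n)$. The Cayley–Hamilton theorem and $\|M\|\le1$ give
$$\|M^n\|\le(1+1/(4n))^n-1\le1/2.$$
Since $F^{R^{j+2}/n}=(M^n)^{2n}$, its norm is at most $4^{-n}\le1/(8n)$. ∎

## III. Interval Observers with Time-Varying Coordinates

Let $z[k]=S_kx[k]$, where $S_k\in\mathbb R^{n\times n}$ has inverse $U_k$. For constant gains $\Lambda,H$, put
$$F=A-\Lambda C,\qquad J=I-HC,\qquad M_k=S_{k+1}FU_k.$$
The upper estimate evolves as
$$\begin{aligned}\overline z[k+1]={}&M_k\overline z[k]+S_{k+1}p(JU_k\overline z[k]+Hy[k])+S_{k+1}\Lambda y[k]\\&+(\Phi_k+\Gamma_k)(\overline z[k]-\underline z[k])+S_{k+1}^\oplus\overline w-S_{k+1}^\ominus\underline w.\end{aligned}\tag{3}$$
The equation for $\underline z$ is obtained by exchanging upper and lower bars. The coupling matrices must satisfy
$$\Phi_k\ge M_k^\ominus,\qquad\Gamma_k\ge\alpha|S_{k+1}|\,D\,|JU_k|.\tag{4}$$
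For constant matrices, (3) is the IO of [1], and the linear inequalities in Theorem 1 and Corollary 1 of [1] imply (4).

Let $\overline e=\overline z-z$ and $\underline e=z-\underline z$. Since $x=Jx+Hy$, the mean-value theorem, applied to each component of $p$, gives
$$\begin{aligned}\overline e[k+1]={}&(M_k+\Phi_k+\Omega_k+\Gamma_k)\overline e[k]+(\Phi_k+\Gamma_k)\underline e[k]\\&+S_{k+1}^\oplus(\overline w-w[k])+S_{k+1}^\ominus(w[k]-\underline w),\end{aligned}$$
where $|\Omega_k|\le\Gamma_k$. The equation for $\underline e$ is symmetric, with some $|\Omega'_k|\le\Gamma_k$. By (4), both errors stay nonnegative if they start so. The width $d=\overline z-\underline z$ satisfies
$$d[k+1]=(M_k+2\Phi_k+2\Gamma_k)d[k]+\Omega_k\overline e[k]+\Omega'_k\underline e[k]+|S_{k+1}|\omega.\tag{5}$$
The resulting interval for $x[k]$ has width $|U_k|d[k]$.

A choice of the matrices in (3) *tolerates* $\alpha$ if (4) holds and $|U_k|d[k]$ is bounded for every $p$ and $w$ allowed by Assumptions 1 and 2 and every valid initial enclosure. As in [1], the matrices may depend on the Jacobian bound but not on $p$ itself. Let
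$$\alpha_{\rm const}\le\alpha_{\rm per}\le\alpha_{\rm var}$$
be the suprema of the tolerated levels over all designs with constant, periodic and arbitrary $S_k$, respectively. An empty supremum is zero. Define
$$\mathcal G=\sum_{i\ge0}|JF^i|,\qquad\alpha_*=\sup_{\Lambda,H:\ F\text{ Schur}}\ \frac1{2\rho(D\mathcal G)},$$
with $1/0=\infty$. Apart from the factor 2, this is the structured peak-to-peak small-gain threshold [13] of the point observer with gains $\Lambda,H$.

**Theorem 1.** If (3) tolerates $\alpha$, then $F$ is Schur and $2\alpha\rho(D\mathcal G)<1$. In particular, $\alpha_{\rm var}\le\alpha_*$.

*Proof.* Take $p=0$ and $\omega=\mathbf 1$, so that $\Omega_k=\Omega'_k=0$. Put $u[k]=2\alpha D|JU_k|d[k]+\mathbf 1$, which is bounded. By (4) and (5), $d[k+1]\ge|M_k|d[k]+|S_{k+1}|u[k]$. Hence
$$d[k]\ge\sum_{i=0}^{k-1}|M_{k-1}|\cdots|M_{k-i}|\,|S_{k-i}|\,u[k-1-i].\tag{6}$$
Now $U_kM_{k-1}\cdots M_{k-i}S_{k-i}=F^i$. Therefore $|U_k|d[k]\ge\sum_{i<k}|F^i|\mathbf 1$, and $F$ is Schur.

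Multiply (6) by $2\alpha D|JU_k|$ and take entrywise lower limits. The positive vector $u_*=\liminf u[k]$ satisfies $u_*\ge2\alpha D\mathcal Gu_*+\mathbf 1$. This forces $2\alpha\rho(D\mathcal G)<1$. ∎

**Problem 1.** Bound the factor by which the best coordinates fall short of $\alpha_*$, in terms of $n$ alone.

## IV. Synthesis of Periodic Coordinate Transformations

**Theorem 2.** There is an absolute constant $c$ such that the following holds with $\kappa_n=n^{c\ln n}$. Let $F\in\mathbb R^{n\times n}$, and let $X,W$ be bodies with $FX+W\subseteq X$. Then there is a periodic sequence of parallelotopes $P_k$ such that, for all $k$,
$$FP_k+W\subseteq P_{k+1},\qquad X\subseteq P_k\subseteq\kappa_nX.$$

*Proof.* Use the norm with unit ball $X$. Since $W$ has nonempty interior, $\|F\|<1$. Assume until the last step that $F$ is invertible.

Call a periodic sequence of parallelotopes $Q_k$ a *$(\gamma,\kappa)$-tube* for $(F,X)$ if
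$$FQ_k\prec_\gamma Q_{k+1},\qquad X\subseteq Q_k\subseteq\kappa X.$$
The first three steps construct a tube for one band, for bands of one parity, and for a general spectrum. The fourth step absorbs the disturbance.

*a) One band.* Suppose all eigenvalues lie in band $j$. Let $\tau=\lceil R^j/n\rceil$, and let $T$ be the power of two in $[R^2,2R^2)$. The bodies $Y_t=F^{-t\tau}X$ increase with $t$. By Lemma 2(b), $X\subseteq Y_T/(8n)$.

John's theorem [14] gives an ellipsoid $Z$ with $Z\subseteq X\subseteq\sqrt nZ$. Put $Z_t=F^{-t\tau}Z$, and define nested ellipsoids $E_0,\dots,E_{T-1}$ by
$$h_{E_t}^2=h_Z^2+\frac1{64n^2T}\sum_{s=0}^th_{Z_s}^2.$$
Then
$$\frac{h_{Y_t}}{8n\sqrt{nT}}\le h_{E_t}\le h_X+\frac{h_{Y_t}}{8n}.$$
In particular, $E_{T-1}\subseteq Y_T/(4n)$.

Lemma 1 gives $\tilde P_0\prec_{1/4}\dots\prec_{1/4}\tilde P_{T-1}$. Because $T<32n^8$, each $\tilde P_t$ is within a factor $n^{O(\log n)}$ of $Y_t$. The endpoint conditions of Lemma 1 give
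$$\tilde P_{T-1}\subseteq\frac{Y_T}{4\sqrt n}\subseteq\tfrac14Z_T\subseteq\tfrac14F^{-T\tau}\tilde P_0.$$
Hence the rule $\tilde P_{t+T}=F^{-T\tau}\tilde P_t$ extends the chain to all $t\ge0$.

Set $Q_k=F^k\tilde P_{\lfloor k/\tau\rfloor}$. This sequence has period $T\tau$ and satisfies $FQ_k\prec_{1/4}Q_{k+1}$. Each $Q_k$ is within a factor $n^{O(\log n)}$ of $F^iX$, where $i=k\bmod\tau$. Since $i<R^j/n$, Lemma 2(a) gives $X/(3n)\subseteq F^iX\subseteq X$. A common rescaling yields a $(1/4,n^{O(\log n)})$-tube.

*b) Bands of one parity.* Suppose only even bands, or only odd bands, occur. Let $x=x'+x''$ with $x'\in V_{\ge j+2}$ and $x''\in V_{\le j}$. Both parts of Lemma 2 apply with $k=R^{j+2}/n$, so
$$\|x'\|\le3n\|F^kx'\|\le3n\|x\|+\tfrac38\|x''\|\le3n\|x\|+\tfrac38(\|x\|+\|x'\|).$$
Thus $\|x'\|\le6n\|x\|$. The spectral projection onto a single band is a difference of two such projections, one of which may be the identity. It therefore has norm at most $12n$.

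With $X_j=X\cap V_j$, it follows that
$$X\subseteq12n\sum_jX_j\subseteq12n^2X.$$
Take the product of the tubes from step a) for the nonzero spaces $V_j$, and scale it by $12n$. This is a $(1/4,\kappa)$-tube with $\kappa=n^{O(\log n)}$.

*c) General spectrum.* Let $V$ be the sum of the even bands, and let $\pi$ be the quotient map onto $\mathbb R^n/V$. The map induced by $F$ on the quotient has only odd bands. If either space is zero, step b) suffices. Otherwise, step b) gives $(1/4,\kappa)$-tubes $Q'_k$ for $X\cap V$ and $Q''_k$ for $\pi X$.

The facet functionals of $Q'_k$ must be extended to $\mathbb R^n$ consistently with the dynamics. Let $f$ be one of them. If $f\circ(F|_V)^{-1}$ is a facet functional of $Q'_{k+1}$, call it the *successor* of $f$. Every sequence of successors terminates, because only finitely many facet functionals occur and $F^i\to0$.

Suppose the sequence starting from $f$ terminates after $i\ge0$ steps at $g$. Since $h_{X\cap V}(g)\le1$, the Hahn–Banach theorem gives an extension $\hat g$ with $h_X(\hat g)\le1$. Fix these extensions once, with opposite extensions for opposite functionals. Define $\tilde f=\hat g\circ F^i$. Then $\tilde f$ extends $f$ and $h_X(\tilde f)\le1$. The assignment is periodic in $k$, and the extension of the successor of $f$ is $\tilde f\circ F^{-1}$.

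Define the parallelotope
$$Q_k=\{x:\ \pi x\in Q''_k,\ \ \tilde f(x)\le5\kappa\text{ for all facet functionals }f\text{ of }Q'_k\}.$$
It contains $X$. Every $x\in Q_k$ can be written as $x'+v$ with $x'\in\kappa X$ and $v\in V$. Then $f(v)\le6\kappa$ for every $f$, so $v\in6\kappa Q'_k$. Hence $Q_k\subseteq7\kappa^2X$.

Now consider a facet functional of $Q_{k+1}$. If it comes from the quotient, it is either a facet functional of $FQ_k$ or at most $1/4$ on $FQ_k$. Otherwise it has the form $\tilde f/(5\kappa)$. If $f$ is a successor, this is a facet functional of $FQ_k$. If $f$ is not a successor, then $h_{FQ'_k}(f)\le1/4$, and for $x=x'+v\in Q_k$,
$$\tilde f(Fx)=\tilde f(Fx')+f(Fv)\le\kappa+\tfrac64\kappa=\tfrac12\cdot5\kappa.$$
Thus $Q_k$ is a $(1/2,7\kappa^2)$-tube.

*d) Disturbances.* Let
$$P_k=\{x:\ f(x)\le1+h_X(f)\text{ for all facet functionals }f\text{ of }Q_k\}.$$
Then $Q_k\subseteq P_k\subseteq2Q_k$. Let $f$ be a facet functional of $Q_{k+1}$. Either $f\circ F$ is a facet functional of $Q_k$, or $h_{P_k}(f\circ F)\le2\cdot\frac12=1$. In both cases,
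$$h_{P_k}(f\circ F)+h_W(f)\le1+h_X(f\circ F)+h_W(f)\le1+h_X(f).$$
This proves the theorem for invertible $F$, with the factor $\kappa'=14\kappa^2$.

*e) Singular matrices.* Choose an invertible $F'$ so close to $F$ that $(F-F')(3\kappa'X)\subseteq W$. Then $F'(3X)+2W\subseteq3X$. The invertible case, applied to $(F',3X,2W)$, gives $3X\subseteq P_k\subseteq3\kappa'X$ and
$$FP_k+W\subseteq F'P_k+2W\subseteq P_{k+1}.\qquad∎$$

**Corollary 1.** Consider (1) under Assumptions 1 and 2. Let $\Lambda,H$ be such that $F$ is Schur and $3\kappa_n\alpha\rho(D\mathcal G)<1$. Then there are periodic $S_k,\Phi_k,\Gamma_k$ satisfying (4) for which the errors of (3) are positive and exponentially input-to-state stable with respect to $\omega$. Consequently,
$$\frac{2}{3\kappa_n}\,\alpha_*\le\alpha_{\rm per}\le\alpha_{\rm var}\le\alpha_*.$$

*Proof.* Put $u=(I-3\kappa_n\alpha D\mathcal G)^{-1}\mathbf 1$, so that $u\ge\mathbf 1$. Apply Theorem 2 to $W=\{w:|w|\le u\}$ and $X=\sum_{i\ge0}F^iW$. Write $P_k=\{x:\|S_kx\|_\infty\le1\}$. The inclusions in Theorem 2 give
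$$|M_k|\mathbf 1+|S_{k+1}|u\le\mathbf 1,\qquad|JU_k|\mathbf 1\le\kappa_n\mathcal Gu.$$
Take equality in (4). Then
$$(|M_k|+3\Gamma_k)\mathbf 1\le|M_k|\mathbf 1+|S_{k+1}|(u-\mathbf 1)\le\mathbf 1-|S_{k+1}|\mathbf 1.$$
No row of $S_{k+1}$ vanishes, and the sequence is periodic. The row sums of $|M_k|+3\Gamma_k$ are therefore at most some $\beta<1$.

Positivity was shown in §III. By (5),
$$\|d[k+1]\|_\infty\le\beta\|d[k]\|_\infty+\max_i\|S_i\|_\infty\,\|\omega\|_\infty.$$
Both errors lie between $0$ and $d$, and $U_k$ is bounded. This proves stability. The bounds on $\alpha_{\rm per}$ and $\alpha_{\rm var}$ follow by taking the supremum over the gains and using Theorem 1. ∎

The IO still has $2n$ states. It differs from that of [1] only in reading its matrices from a periodic schedule computed in advance.

## V. Time-Varying Linear Parts

The construction above uses knowledge of the future dynamics. This section determines how much of that knowledge is needed.

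Fix $r\in(0,1)$, and consider arbitrary sequences of matrices with $\|F_k\|\le r$. The ball $B$ is invariant under disturbances in $(1-r)B$. A *rule with preview* $\nu\ge1$ chooses each parallelotope $P_{k+1}$ as a function of $F_0,\dots,F_{k+\nu-1}$, starting from a fixed $P_0$, so that
$$F_kP_k+(1-r)B\subseteq P_{k+1}.$$
Let $K(n,\nu)$ be the infimum of the numbers $K$ for which some such rule ensures $P_k\subseteq KB$ for all $k$ and all sequences.

**Theorem 3.** Fix $r,\theta\in(0,1)$, and let $\nu=\lceil\theta\ln n/(2\ln(1/r))\rceil$. There are constants $c_1,c_2>0$, depending only on $r$ and $\theta$, such that for all large $n$,
$$c_1\frac{n^{1-\theta}}{\ln n}\le\ln K(n,\nu)\le c_2\,n^{1-\theta}\ln n\,\ln\ln n.$$
The upper bound also holds for $\theta=1$.

*Proof.* Put $\sigma=r^\nu$, so that $n^\theta\le\sigma^{-2}\le n^\theta/r^2$.

*a) Lower bound.* A determinant serves as the potential, as in Morgenstern's argument for linear circuits [15]. The following theorem of Garnaev and Gluskin [16] is used. There is an absolute constant $c_0$ such that, for $1\le s\le n$, some $s$-dimensional subspace $Z\subseteq\mathbb R^n$ satisfies
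$$\|f\|\le c_0\sqrt{\ln(en)/s}\ \|f\|_1\qquad\text{for all }f\perp Z.$$
Take $s=\lceil4c_0^2\sigma^{-2}\ln(en)\rceil$. For large $n$, $s\le n/2$.

Consider a rule that achieves $K$, and write $P_k=U_k[-1,1]^n$ and $S_k=U_k^{-1}$. For $k=\nu,2\nu,\dots$, let $\Pi_k$ be the orthogonal projection with kernel $U_kZ$, and set $F_{k+\nu-1}=r\Pi_k$. Set all other matrices equal to $rI$. This sequence is well defined, since $P_k$ depends only on $F_0,\dots,F_{k+\nu-2}$.

For these $k$, we have $\sigma\Pi_kP_k\subseteq P_{k+\nu}$. The rows of $N_0=S_{k+\nu}\Pi_kU_k$ therefore have $\ell_1$-norm at most $1/\sigma$. They vanish on $Z$, so their Euclidean norms are at most $1/2$. Thus the squared singular values of $N_0$ sum to at most $n/4$.

The matrix $N=S_{k+\nu}U_k$ differs from $N_0$ by a matrix of rank $s$. By interlacing and the arithmetic–geometric mean inequality, the product of its $n-s$ smallest singular values is at most
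$$\Big(\frac n{4(n-s)}\Big)^{(n-s)/2}\le2^{-n/4}.$$
Also, $(1-r)B\subseteq P_{k+\nu}$ and $P_k\subseteq KB$ give $\|N\|\le\sqrt nK/(1-r)$. Hence
$$\frac{|\det U_k|}{|\det U_{k+\nu}|}\le\Big(\frac{\sqrt nK}{1-r}\Big)^s2^{-n/4}.$$
The volumes of the $P_k$ are bounded, so the right-hand side is at least one. Therefore
$$\ln K\ge\frac{n\ln2}{4s}-\ln\frac{\sqrt n}{1-r},$$
which proves the lower bound.

*b) Upper bound.* It suffices to treat invertible $F_k$ with the larger disturbance set $2B$. Indeed, if this case is solved with radius $K$, each $F_k$ may be replaced by an invertible matrix of norm at most $r$ within distance $1/K$.

As in [8], successive QR factorizations give causal orthogonal coordinates in which all $F_k$ are triangular. Divide the coordinates into $\lceil n/b\rceil$ consecutive groups of size at most $b=\lfloor\sigma^{-2}/8\rfloor$. Number the groups so that each is driven only by itself and earlier groups.

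Fix a group, and let $\hat F_k$ be its diagonal block multiplied by $2^{1/\nu}$. For large $n$, these matrices are contractions. For $k$ a multiple of $\nu$ and $1\le t\le\nu$, put
$$\Psi_t=\hat F_{k+t-1}\cdots\hat F_k,\qquad Y_t=\Psi_t^{-1}B,\qquad h_{E_t}^2=h_B^2+\frac{h_{Y_t}^2}{2b}.$$
The ellipsoids $E_t$ are nested, contain $B$, and are within a factor $\sqrt{2b}$ of $Y_t$. Since $\|\Psi_\nu\|\le2\sigma\le(2b)^{-1/2}$, we also have $\sqrt bE_\nu\subseteq Y_\nu$.

Lemma 1, with $b$ in place of $n$, gives nested $\tilde P_t$ with $B\subseteq\tilde P_1$ and $\tilde P_\nu\subseteq Y_\nu$. Set $Q_{k+t}=\Psi_t\tilde P_t$, and let $Q_0$ be a cube inscribed in $B$. This uses preview $\nu$. Since $Q_k\subseteq B$ at all multiples of $\nu$, the inclusion $\hat F_kQ_k\subseteq Q_{k+1}$ holds at all times. Every $Q_k$ is within a factor $L=n^{O(\log\log n)}$ of $B$.

The unscaled diagonal block maps $Q_k$ into $2^{-1/\nu}Q_{k+1}$. This leaves room for an input of norm $1/(2\nu L)$. Scale group $i$ by $\lambda_i=(8\nu L^2)^i$, and take the product over the groups. The disturbance and the earlier groups supply group $i$ with an input of norm at most
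$$2+2L\lambda_{i-1}\le\frac{\lambda_i}{2\nu L}.$$
The product is therefore a valid enclosure. Its radius is at most $2L\lambda_{\lceil n/b\rceil}$, which proves the upper bound. ∎

## VI. Examples

### A. Advantage of Periodic Coordinates

Let $A_0$ be the planar rotation through $\pi/4$, multiplied by a fixed $r<1$. Consider
$$A=\begin{bmatrix}A_0&0\\ \eta\,[1\ \ 0]&0\end{bmatrix},\qquad C=[0\ \ 0\ \ 1],\qquad D=\mathbf 1\mathbf 1^\top.$$
The pair $(A,C)$ is observable for every $\eta\in(0,1]$.

**Proposition 1.** If $r$ is fixed sufficiently close to one, then $\alpha_{\rm const}=O(\eta)$ as $\eta\to0$, while $\alpha_{\rm per}$ stays bounded away from zero.

*Proof.* With $\Lambda=H=0$, the matrix $\mathcal G$ is bounded uniformly in $\eta$. Corollary 1 gives the claim on $\alpha_{\rm per}$.

Suppose a constant $S$ tolerates $\alpha$, and put $M=SFS^{-1}$. By (6), the vector $v=\sum_i|M|^i|S|\mathbf 1$ is finite. It is positive and satisfies $|M|v\le v$, so $F$ preserves the parallelotope $\{x:|Sx|\le v\}$.

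The invariant-polygon argument of [17] now restricts the spectrum. If $F$ has a nonreal eigenvalue $\lambda$, intersect the parallelotope with the corresponding invariant plane. This gives a polygon in $\mathbb C$ with at most six sides that is invariant under multiplication by $\lambda$. Normalize it so that $1$ is a point of largest modulus. Some side subtends an angle of at least $\pi/3$, so the polygon contains no centered disk of radius greater than $\cos(\pi/6)$.

The polygon also contains $1,\lambda,\dots,\lambda^7$. For $\lambda$ in a small open disk $\mathcal N$ around $e^{i\pi/4}$, their convex hull contains the centered disk of radius $0.9$, since $0.9<\cos(\pi/8)$. As $0.9>\cos(\pi/6)$, the matrix $F$ has no eigenvalue in $\mathcal N$. Fix $r$ with $re^{i\pi/4}\in\mathcal N$.

Let $\Lambda'$ and $H'$ consist of the first two entries of the gains. Since $F$ is Schur, its trace gives $|\Lambda_3|\le5$. Moreover,
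$$\det(\zeta I-F)=(\zeta+\Lambda_3)\det(\zeta I-A_0)+\eta\,[1\ \ 0]\operatorname{adj}(\zeta I-A_0)\Lambda'.$$
By continuity of roots, uniformly over $|\Lambda_3|\le5$, avoiding $\mathcal N$ requires $\eta\|\Lambda'\|\ge c_3$ for some constant $c_3>0$. The third columns of $J$ and $JF$ then give
$$\rho(D\mathcal G)=\mathbf 1^\top\mathcal G\mathbf 1\ge\|H'\|+\|\Lambda'-\Lambda_3H'\|\ge\frac{\|\Lambda'\|}5\ge\frac{c_3}{5\eta}.$$
Theorem 1 yields $\alpha=O(\eta)$. ∎

### B. A Loss That No Coordinates Avoid

**Proposition 2.** There is an absolute constant $c_4$ such that, for every $n\ge5$, some system (1) with $A^3=0$ and $C=0$ satisfies $0<\alpha_*<\infty$ and $\alpha_{\rm var}\le c_4\alpha_*/\sqrt n$.

*Proof.* Let $s=\lfloor n/5\rfloor$. By Kashin's theorem [18], there is $\Theta\in\mathbb R^{2s\times s}$ with orthonormal columns such that $\|\Theta v\|_1\ge c_5\sqrt s\,\|v\|$ for all $v$, where $c_5>0$ is absolute.

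Split the state into blocks of sizes $2s$, $s$, $2s$ and $n-5s$, and define
$$A(x^1,x^2,x^3,x^4)=(0,\ \Theta^\top x^1,\ \Theta x^2,\ 0).$$
Let $a$ and $b$ be the indicator vectors of the first and third blocks, and put $D=ab^\top$. Since $C=0$, we have $F=A$ and $J=I$. By the Cauchy–Schwarz inequality,
$$0<\rho(D\mathcal G)=\mathbf 1^\top|\Theta\Theta^\top|\mathbf 1\le2s^{3/2}.$$
Hence $1/(4s^{3/2})\le\alpha_*<\infty$.

Consider any sequence of coordinates that tolerates $\alpha$. In the setting of (6), put $\phi[k]=b^\top|U_k|d[k]$. The term $i=2$ of (6) gives
$$\phi[k]\ge\big(b^\top|AU_{k-1}|\,|S_{k-1}A|\,a\big)\,(2\alpha\phi[k-3]+1).$$
Let $v_j\in\mathbb R^s$ be the second block of column $j$ of $U_{k-1}$. Let $g_j^\top$ be the second block of row $j$ of $S_{k-1}$. Then $\sum_jv_jg_j^\top=I_s$, so taking traces gives $\sum_j\|v_j\|\|g_j\|\ge s$. The first factor above equals
$$\sum_j\|\Theta v_j\|_1\|\Theta g_j\|_1\ge c_5^2s^2.$$
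Boundedness of $\phi$ requires $2\alpha c_5^2s^2<1$. Therefore $\alpha_{\rm var}\le2\alpha_*/(c_5^2\sqrt s)$. ∎

## VII. Conclusions

With constant gains and the positivity inequalities (4), periodic coordinates can raise the nonlinearity tolerated by the IO of [1] by an unbounded factor. They always reach the small-gain limit within a factor $n^{O(\log n)}$, and in the worst case every sequence of coordinates misses it by a factor of at least order $\sqrt n$. For time-varying linear parts of norm at most $r$, a preview of $\lceil\ln n/(2\ln(1/r))\rceil$ steps gives quasi-polynomial enclosures, and no fixed smaller fraction of it does. Whether $\kappa_n$ can be made polynomial remains open. A bound polynomial in $n$ and $T$ in Lemma 1 would suffice, since the other steps of Theorem 2 preserve polynomial bounds.
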